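\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hz}{\mathcal{H}_0}
\newcommand{\Ho}{\mathcal{H}_1}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\td}{\tau_{\mathrm d}}
\newcommand{\tfa}{\tau_{\mathrm{fa}}}
\newcommand{\lest}{\le_{\mathrm{st}}}
\newcommand{\G}{\bm G}
\newcommand{\X}{\bm X}
\newcommand{\Q}{\bm Q}
\newcommand{\R}{\bm R}
\newcommand{\I}{\bm I}
\newcommand{\y}{\bm y}
\newcommand{\uu}{\bm u}
\newcommand{\lam}{\bm\lambda}

\begin{document}

\title{A Matrix CUSUM for Quickest Spectrum Sensing\\ and its Wishart False-Alarm Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
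\maketitle

\begin{abstract}
We study quickest detection of one primary user by $K$ receivers in white complex Gaussian noise when the channel is unknown. The detector is the cumulative sum (CUSUM) recursion with a Hermitian matrix as its state. Each sample adds a rank one term, a multiple of the identity is subtracted, negative eigenvalues are set to zero, and the largest eigenvalue is compared with a threshold $h$. For known noise power we prove that, under $\Hz$ (noise only), the eigenvalues of the state are jointly stochastically dominated by those of a $K\times K$ Wishart matrix with $K$ degrees of freedom. This holds at every time, for every $K$ and for every design signal-to-noise ratio (SNR), and the limiting law attains the bound as the SNR vanishes. It extends the classical bound $\tfa\ge e^h$ on the mean time to false alarm to matrices. A second argument covers a blind version, which normalizes short blocks by their energy. For a known array SNR $\rho\le1$ and a requirement $\tfa\ge\gamma\ge20K/\rho^2$, both versions have a worst-case delay within an absolute constant factor of the optimum, for all $K\ge2$. The worst case is over change times, past data, channels and a class of symbol distributions. The factor tends to one if $\log(\gamma\rho^2)/K\to\infty$. In the blind case the block length has to be chosen suitably. The memory is $O(K^2)$ numbers, whatever $\gamma$ and $\rho$ are. For fixed $K$, a slowly growing bank of blind recursions is asymptotically optimal when $\rho$ is only known to lie in a compact subinterval of $(0,1]$.
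\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ radio} that borrows a licensed frequency band has to leave it soon after the owner returns. The secondary users (SUs) must therefore keep watching for a primary user (PU) whose signal may be far below the noise. They rarely know the channel or the waveform of the PU, and often they do not know their own noise power accurately. Methods for this \emph{spectrum sensing} task are surveyed in \cite{axell}.

With several receivers, a PU creates one strong direction in the received covariance. The eigenvalues of the sample covariance matrix respond to it wherever it points. This is the basis of the maximum-minimum eigenvalue (MME) detector \cite{zeng} and of the ratio of the largest eigenvalue to the trace \cite{bianchi}. For a fixed block of samples the matrix is Wishart distributed \cite{james}, so thresholds can be taken from \emph{Random Matrix Theory} (RMT).

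\emph{Quickest detection} replaces the fixed block by a stopping time. If both distributions are known, the CUSUM recursion $g(t)=[g(t-1)+l(t)]^+$ of Page \cite{page}, driven by the log-likelihood ratio $l(t)$, minimizes the worst-case delay of Lorden \cite{lorden71,moustakides}. It stores one number, and an alarm at level $h$ has a mean time to false alarm $\tfa\ge e^h$. Arts, Bollig and Mathar \cite{arts} joined the two approaches for two receivers, by running CUSUM and generalized likelihood ratio (GLR) algorithms on the MME statistics of consecutive blocks. They found that the blocks cost performance at low SNR and that the GLR algorithm has to keep its whole past. They suggested updating the covariance matrix with every sample. As they pointed out, the eigenvalues then become dependent over time and their bounds no longer apply.

Several other algorithms cope with an unknown channel. Window-limited GLR rules \cite{lai} are asymptotically optimal as the required mean time to false alarm $\gamma$ grows, with windows of order $\log\gamma$. The work closest to ours is that of Xie, Xie and Moustakides \cite{xie1,xie2}. They approximate the false-alarm rate of the largest eigenvalue of a sliding window, and they introduce Subspace-CUSUM, which feeds an estimated direction into a scalar CUSUM. For fixed dimension and known noise power it is first-order optimal. Its estimation window, and with it the excess delay, is of order $\sqrt{\log\gamma}$, see also \cite{xie3}. Recursive rules with estimated parameters are studied in \cite{lordenpollak}. The grid method of \cite{moen} stores a logarithmically growing number of matrices and has a rate-optimal delay up to a logarithmic factor. Monitoring by spectral statistics in high dimension is treated in \cite{bao}.

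In this work we keep the recursion of Page and let its state be a Hermitian matrix,
\begin{equation}\label{eq:rec}
\G(0)=\bm 0,\qquad \G(k)=[\G(k-1)+\X(k)]^+ .
\end{equation}
Here $[\cdot]^+$ sets the negative eigenvalues to zero, and $\uu^H\X(k)\uu$ is the log-likelihood ratio for the channel $\uu$. The alarm is raised when the largest eigenvalue reaches $h$. Updates that shift and truncate eigenvalues are known from matrix sketching \cite{liberty} and online principal component analysis \cite{arora}, and Crosier \cite{crosier} shrinks a vector of cumulative sums. We know of no earlier false-alarm or delay analysis of \eqref{eq:rec}.

The delay is easy to bound, because $\G(k)$ lies above the scalar CUSUM statistics of all channels at once. The difficulty is the false-alarm rate. The map $[\cdot]^+$ is not monotone in the semidefinite order, so $\G(k)$ is not a maximum of partial sums as it is for $K=1$. The trace exponential method \cite{tropp} asks for a negative drift that is about $K$ times too large at low SNR. Our main result is that the law of a single square Wishart matrix controls the recursion at all times.

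The paper is organized as follows. Section~\ref{sec:model} gives the model. Section~\ref{sec:bounds} proves the Wishart bound for known noise power and shows that it is sharp at low SNR. Section~\ref{sec:known} turns it into bounds on $\tfa$ and on the delay. Section~\ref{sec:blind} treats unknown noise power, first with known and then with unknown SNR. Section~\ref{sec:eval} compares the delays with a lower bound for all algorithms, for array SNRs up to one. In particular, for fixed $K$ and known SNR and noise power, the excess delay is $O(\log\log\gamma)$, although the size of the state does not depend on $\gamma$. Section~\ref{sec:conclusion} lists what remains open.

\section{System Model}\label{sec:model}
There are $K\ge2$ receivers. With an unknown change time $t_c\in\{1,2,\dots\}$, they observe
\begin{align*}
\Hz:&\quad \y(t)=\sigma\,\bm w(t), && t<t_c,\\
\Ho:&\quad \y(t)=\sigma\big(\sqrt\rho\,s_t\,\uu+\bm w(t)\big), && t\ge t_c .
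\end{align*}
The noise vectors $\bm w(t)\sim\CN(\bm 0,\I)$ are i.i.d., and the channel $\uu\in\mathbb C^K$ is an unknown unit vector. The array SNR is $\rho=K\alpha$, where $\alpha$ is the average SNR per receiver. The symbols $s_t$ are i.i.d.\ and independent of the noise. Their distribution is unknown apart from
\begin{equation}\label{eq:symbols}
\E|s_t|^2=1,\qquad \E|s_t|^4\le2 .
\end{equation}
This class contains phase shift keying (PSK) and Gaussian symbols. The model of \cite{arts} is PSK with $\uu=\bm 1/\sqrt K$. We speak of \emph{known noise power} if $\sigma=1$, and of the \emph{blind} problem if $\sigma>0$ is arbitrary.

An algorithm is a stopping time $T\ge1$ of the samples. Its mean time to false alarm and its worst-case delay are
\[
\tfa=\inf_\sigma\E_0[T],\qquad
\td=\sup\ \operatorname{ess\,sup}\ \E\big[(T-t_c+1)^+\,\big|\,\y(1),\dots,\y(t_c-1)\big].
\]
The index $0$ means that no change occurs. The first supremum is over $t_c$, $\uu$, the admissible $\sigma$ and all symbol distributions satisfying \eqref{eq:symbols}. We write $\tau^*$ for the infimum of $\td$ over all algorithms with $\tfa\ge\gamma$. These competitors may know $\rho$ and may use unlimited memory.

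For a Hermitian matrix $\bm A$, let $\lam(\bm A)$ be the vector of its eigenvalues $\lambda_1\ge\dots\ge\lambda_K$. The \emph{matrix CUSUM} with increments $\X(k)$ runs \eqref{eq:rec} and stops as soon as $\lambda_1(\G(k))\ge h$. For known noise power it is updated with every sample, using
\begin{equation}\label{eq:inc}
\X(t)=\theta\,\y(t)\y(t)^H-c\,\I,\qquad \theta=\frac{\rho}{1+\rho},\qquad c=\log(1+\rho)=-\log(1-\theta).
\end{equation}
Then $\uu^H\X(t)\uu$ is the log-likelihood ratio of $\CN(\bm 0,\I+\rho\uu\uu^H)$ against $\CN(\bm 0,\I)$. Its mean is $D_1$ under $\Ho$ and $-D_0$ under $\Hz$, where
\[
D_1=\rho-c=\int_0^\rho\frac{x\,\mathrm dx}{1+x},\qquad
D_0=c-\theta=\int_0^\rho\frac{x\,\mathrm dx}{(1+x)^2}.
\]
The integrals show that
\begin{equation}\label{eq:D}
D_0\le D_1,\qquad \frac{\rho^2}{2(1+\rho)}\le D_1\le\rho .
\end{equation}

We will use the Poisson representation of the non-central chi-square law. Under $\Ho$, the energy $\sum_t|\uu^H\y(t)|^2/\sigma^2$ of $N$ samples is Gamma distributed with unit scale and shape $N+Z$. Given the symbols, $Z$ is Poisson with mean $\rho\sum_t|s_t|^2$. By \eqref{eq:symbols},
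\begin{equation}\label{eq:Z}
\E Z=N\rho,\qquad \Var Z\le N\rho(1+\rho).
\end{equation}
In particular, this energy is stochastically increasing in $\rho$.

\section{Eigenvalue Bounds for $\Hz$ \& $\Ho$}\label{sec:bounds}
Let $\Q\sim\mathcal{CW}_K(K)$, that is, $\Q=\bm A\bm A^H$ for a $K\times K$ matrix $\bm A$ with i.i.d.\ $\CN(0,1)$ entries. Its density on the Hermitian matrices is proportional to
\begin{equation}\label{eq:flat}
e^{-\tr\Q}\,\mathbf 1\{\Q\succ\bm 0\},
\end{equation}
see \cite{james}. It is thus the matrix analogue of an exponential random variable. We call $f:\mathbb R^K\to\mathbb R$ \emph{increasing} if it is bounded, continuous and nondecreasing in each coordinate. For random vectors, $\bm x\lest\bm x'$ means that $\E f(\bm x)\le\E f(\bm x')$ for all increasing $f$.

\subsection{Bound under hypothesis $\Hz$}
A Gaussian rank one update raises all eigenvalues of $\Q$. The following lemma shows that, in distribution, the shift $c$ in \eqref{eq:inc} compensates for this in all $K$ eigenvalues simultaneously.

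\begin{lemma}\label{lem:rankone}
Let $\y\sim\CN(\bm 0,\I)$ be independent of $\Q$, and let $0\le\theta<1$. Then
\[
\lam(\Q+\theta\y\y^H)+\log(1-\theta)\bm 1\ \lest\ \lam(\Q).
\]
\end{lemma}

\begin{proof}
By mollification it suffices to consider a smooth increasing $f$ with bounded gradient. For $0\le s\le\theta$ put
\[
\bm M_s=\Q+s\y\y^H,\qquad \bm x_s=\lam(\bm M_s)+\log(1-s)\bm 1,\qquad F(s)=\E f(\bm x_s).
\]
Each eigenvalue of $\bm M_s$ is Lipschitz in $s$ with constant $\|\y\|^2$. For fixed $s$ the matrix $\bm M_s$ has a density, so its eigenvalues are almost surely simple. The derivative of $\lambda_i(\bm M_s)$ is then $z_i=|\bm v_i^H\y|^2$, where $\bm v_i$ is the corresponding unit eigenvector. By dominated convergence $F$ is differentiable, and
\begin{equation}\label{eq:Fprime}
F'(s)=\sum_{i=1}^K\E\Big[\partial_if(\bm x_s)\Big(\E[z_i\mid\bm M_s]-\frac1{1-s}\Big)\Big].
\end{equation}
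The map $(\Q,\y)\mapsto(\bm M_s,\y)$ has unit Jacobian. By \eqref{eq:flat}, the joint density of $(\bm M_s,\y)$ is therefore proportional to
\[
e^{-\tr\bm M}\,e^{-(1-s)\|\y\|^2}\,\mathbf 1\{\bm M\succ\bm 0,\ s\,\y^H\bm M^{-1}\y<1\}.
\]
Given $\bm M_s$, the variables $z_1,\dots,z_K$ are thus independent exponentials of mean $1/(1-s)$, conditioned on the event $s\sum_jz_j/\lambda_j(\bm M_s)<1$. If we also fix $z_j$ for $j\ne i$, then $z_i$ is such an exponential truncated from above. Hence $\E[z_i\mid\bm M_s]\le1/(1-s)$. As $\partial_if\ge0$, \eqref{eq:Fprime} gives $F'\le0$, and so $F(\theta)\le F(0)$.
\end{proof}

For $K=1$, the induction below is Kingman's proof of the exponential bound on waiting times \cite{kingman70}.

\begin{theorem}\label{thm:wishart}
Let $\sigma=1$ and use the increments \eqref{eq:inc} with any $\rho>0$. If no change occurs, then
\[
\lam(\G(t))\ \lest\ \lam(\Q)\qquad\text{for all }t\ge0 .
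\]
This remains true if the state is reset to $\bm 0$ between updates, according to any rule based on the past samples.
\end{theorem}

\begin{proof}
For increasing $f$ and $\bm x\in\mathbb R^K$ define
\[
\mathcal Pf(\bm x)=\E f\Big(\big[\lam(\operatorname{diag}(\bm x)+\theta\y\y^H)-c\bm 1\big]^+\Big),\qquad \y\sim\CN(\bm 0,\I).
\]
By Weyl's monotonicity theorem, $\mathcal Pf$ is increasing. The new sample is independent of the past and has a unitarily invariant law. Therefore $\E f(\lam(\G(t)))=\E\,\mathcal Pf(\lam(\G(t-1)))$.

The claim is clear for $t=0$. If it holds for $t-1$, then
\[
\E f(\lam(\G(t)))\le\E\,\mathcal Pf(\lam(\Q))
=\E f\Big(\big[\lam(\Q+\theta\y\y^H)-c\bm 1\big]^+\Big)\le\E f(\lam(\Q)).
\]
The last step is Lemma~\ref{lem:rankone} for the increasing function $f([\cdot]^+)$. A reset only lowers the argument of $\mathcal Pf$, so it does not affect the induction.
\end{proof}

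No stochastically smaller law can replace that of $\lam(\Q)$ for all SNRs. We show this with a matrix form of the second moment identity in \cite{kingman62}.

\begin{proposition}\label{prop:sharp}
In the setting of Theorem~\ref{thm:wishart} without resets, $\lam(\G(t))$ converges in distribution to a vector $\lam^\infty$. It can be coupled with $\Q$ so that $\lambda_i^\infty\le\lambda_i(\Q)$ for all $i$ and
\[
\E\,\|\lam(\Q)-\lam^\infty\|_1\le\rho K(K+\tfrac12).
\]
\end{proposition}

\begin{proof}
For increasing $f$ we have $\mathcal P^{t+1}f(\bm 0)=\E\,\mathcal P^tf(\lam(\G(1)))\ge\mathcal P^tf(\bm 0)$. The laws of $\lam(\G(t))$ thus increase with $t$. They are dominated by that of $\lam(\Q)$, so they converge together with all their moments. Strassen's theorem \cite{strassen} turns $\lam^\infty\lest\lam(\Q)$ into an ordered coupling. Under it, the distance in question equals $K^2-m$, where $m=\lim_t\E\tr\G(t)$.

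Let $\bm L(t)=\G(t)-\G(t-1)-\X(t)$. Then $\bm 0\preceq\bm L(t)\preceq c\I$ and $\G(t)\bm L(t)=\bm 0$, which gives
\[
\|\G(t)\|_F^2+\|\bm L(t)\|_F^2=\|\G(t-1)+\X(t)\|_F^2 .
\]
We have $\E\X(t)=-D_0\I$ and $\E\|\X(t)\|_F^2=\theta^2K^2+KD_0^2$. Moreover, $\E\|\bm L(t)\|_F^2\le c\,\E\tr\bm L(t)\to cKD_0$. Taking expectations and letting $t\to\infty$ yields
\[
2D_0m\ge\theta^2K^2+KD_0^2-cKD_0=\theta^2K^2-\theta KD_0 .
\]
Since $D_0=\sum_{j\ge2}\theta^j/j\le\theta^2/(2-2\theta)$, we get $m\ge(1-\theta)K^2-\theta K/2$. Finally, $\theta\le\rho$.
\end{proof}

\subsection{Bound under hypothesis $\Ho$}
For any increments, $[\bm A]^+\succeq\bm A$ implies that, for every unit vector $\uu$ and all $m\le k$,
\begin{equation}\label{eq:path}
\lambda_1(\G(k))\ge\uu^H\G(k)\uu\ge\uu^H\G(m)\uu+\sum_{j=m+1}^k\uu^H\X(j)\uu .
\end{equation}
Since $\G(m)\succeq\bm 0$, the matrix CUSUM never stops later than the scalar CUSUM that knows $\uu$ and uses the same threshold.

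\begin{lemma}\label{lem:delay}
Suppose that the variables $\xi_j=\uu^H\X(j)\uu$, $j>m$, are i.i.d.\ with mean $\mu>0$ and variance $v$, and are independent of the past up to update $m$. Given that past, the expected number of further updates until the alarm is at most
\[
h/\mu+v/\mu^2+1 .
\]
The same bound holds if the law of $\xi_j$ is replaced by a stochastically larger one.
\end{lemma}

\begin{proof}
By \eqref{eq:path}, the alarm comes no later than the first passage of $\sum_{j>m}\xi_j$ above $h$. Lorden's inequality \cite{lorden70} bounds the mean overshoot of such a random walk by $\E[(\xi_j^+)^2]/\mu\le(v+\mu^2)/\mu$. Wald's identity gives the claim. Larger increments only shorten the passage.
\end{proof}

\subsection{Numerical Evaluation of the Bound}
Thresholds are determined by $p_K(h)=\Prob(\lambda_1(\Q)\ge h)$, which does not depend on the SNR. The ordered eigenvalues of $\Q$ have the density
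\[
\prod_{i<j}(\lambda_i-\lambda_j)^2\,e^{-\sum_i\lambda_i}\Big/\prod_{j=0}^{K-1}(j!)^2 ,
\]
and integration gives Khatri's formula \cite{khatri}:
\[
1-p_K(h)=\det\Big[\int_0^hx^{i+j}e^{-x}\,\mathrm dx\Big]_{i,j=0}^{K-1}\Big/\prod_{j=0}^{K-1}(j!)^2 .
\]
For example, $p_1(h)=e^{-h}$ and $p_2(h)=(h^2+2)e^{-h}-e^{-2h}$.

We also need an estimate that is explicit in $K$. As in \cite{edelman}, we bound each factor $(\lambda_1-\lambda_j)^2$ by $\lambda_1^2$ and integrate out the other eigenvalues. The density of $\lambda_1(\Q)$ is then at most $x^{2K-2}e^{-x}/((K-1)!)^2$. This is at most $4^{K-1}$ times the Gamma density of shape $2K-1$. The Chernoff bound for the larger shape $2K$ yields
\begin{equation}\label{eq:tail}
p_K(h)\le\tfrac14\,(eh/K)^{2K}e^{-h},\qquad h\ge2K .
\end{equation}

\section{Application: Known Noise Power}\label{sec:known}
We can now give counterparts, for sample-wise updates, of the three CUSUM bounds used in \cite{arts}. The factor $e^h$ is replaced by $1/p_K$.

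\begin{theorem}\label{thm:known}
For known noise power, any $\rho>0$ and any $h>1$, the matrix CUSUM with increments \eqref{eq:inc} satisfies
\begin{equation}\label{eq:known}
\tfa\ge\frac1{p_K(h)},\qquad
\tfa\ge\frac1{D_0}\Big(\frac1{p_K(h-1)}-1\Big),\qquad
\td\le\frac{h+2+3\rho}{D_1}.
\end{equation}
The delay bound also holds if the true array SNR exceeds the design value $\rho$.
\end{theorem}

\begin{proof}
For the first two bounds we may assume $\tfa<\infty$. Reset the state after every alarm. The long-run fraction of times with $\lambda_1\ge h$ is then $1/\tfa$. By Theorem~\ref{thm:wishart} it is at most $p_K(h)$.

For the second bound we postpone the reset. Let $\bm v$ be a leading unit eigenvector of $\G(T)$. Let $U$ be the first $j$ for which $\sum_{i=1}^j\bm v^H\X(T+i)\bm v\le-1$. This random walk has i.i.d.\ steps of mean $-D_0$, so $1/D_0\le\E U<\infty$ by Wald's identity. By \eqref{eq:path}, $\lambda_1>h-1$ at the times $T,\dots,T+U-1$. Resetting after time $T+U$ produces i.i.d.\ cycles. The renewal reward theorem and Theorem~\ref{thm:wishart} give
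\[
\frac{\E U}{\tfa+\E U}\le p_K(h-1),
\]
and the second bound follows.

Under $\Ho$ we apply Lemma~\ref{lem:delay} with $\mu=D_1$. By \eqref{eq:Z} with $N=1$,
\[
v=\theta^2\big(\E[1+Z]+\Var Z\big)\le\theta^2(1+\rho)^2=\rho^2 .
\]
Now \eqref{eq:D} gives $v/\mu^2\le2(1+\rho)/D_1$ and $1\le\rho/D_1$. A larger true SNR makes the increments $\xi_j$ stochastically larger.
\end{proof}

For example, take $K=2$, $\alpha=-20$~dB and $h=14$. Then \eqref{eq:known} guarantees $\tfa\ge1.3\cdot10^7$ and $\td\le8.2\cdot10^4$ samples, for every channel and every PSK alphabet.

\section{Application: Blind Quickest Detection}\label{sec:blind}
If the noise power is unknown, the samples have to be normalized, and Lemma~\ref{lem:rankone} is no longer available. We first prove a false-alarm bound for general increments. Its constants are cruder, but it needs neither Gaussian data nor independence.

\subsection{False Alarms for General Increments}
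Write $\E_{k-1}$ for the expectation given the past before update $k$, and put $\varphi(x)=e^x-x-1$.

\begin{theorem}\label{thm:general}
Let $\X(k)$ be adapted, integrable Hermitian $K\times K$ matrices, and let $n\ge2K$ and $d>0$. Suppose that for all $k$ and all unit vectors $\uu$,
\begin{equation}\label{eq:cond}
\E_{k-1}\,e^{\uu^H\X(k)\uu}\le1,\qquad
\E_{k-1}\,e^{\frac12\uu^H\X(k)\uu-\frac1n\tr\X(k)}\le1,\qquad
\E_{k-1}\,\uu^H\X(k)\uu\ge-d .
\end{equation}
If $h\ge2n$ and
\begin{equation}\label{eq:hprime}
h'=h-3n\log(h/n)-5n>0,
\end{equation}
then the expected number of updates until the alarm is at least $\varphi(h')/d$.
\end{theorem}

\begin{proof}
We use the method of mixtures \cite{robbins}, with a trace penalty that absorbs the effect of $[\cdot]^+$. Let $\uu$ be uniform on the unit sphere. Let $\zeta$ be independent of $\uu$, with density $2n\zeta^{2n-1}$ on $[0,1]$. Define
\[
\bm A=(1-\tfrac\zeta2)\uu\uu^H-\tfrac\zeta n\I,\qquad V(\bm S)=\E\,e^{\tr(\bm A\bm S)} .
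\]
Then $V$ is a smooth symmetric function of the eigenvalues $\lambda_i$ of $\bm S$. Let $\E_{\bm S}$ denote the expectation over $(\uu,\zeta)$ with the weight $e^{\tr(\bm A\bm S)}/V(\bm S)$. Let $w_i$ be the squared moduli of the coordinates of $\uu$ in an eigenbasis of $\bm S$. Before weighting, $(w_i)$ is uniform on the simplex.

\emph{Step 1: truncation.} We claim that
\begin{equation}\label{eq:clip}
V([\bm S]^+)\le\max\{V(\bm S),\,e^{2n+1}\}.
\end{equation}
If $\lambda_1\le2n+1$, then $\tr(\bm A[\bm S]^+)\le2n+1$ and \eqref{eq:clip} holds. Otherwise we raise the negative eigenvalues to zero one at a time. It suffices to show that
\begin{equation}\label{eq:grad}
\frac{\partial\log V}{\partial\lambda_i}=\E_{\bm S}\big[(1-\tfrac\zeta2)w_i\big]-\frac1n\E_{\bm S}[\zeta]
\end{equation}
is nonpositive whenever $\lambda_i\le0$ and $\lambda_1>2n+1$.

Fix $\zeta$ and all $w_j$ with $j\ne1,i$. Then $w_i$ is a truncated exponential of rate $(1-\zeta/2)(\lambda_1-\lambda_i)$. Hence the first term of \eqref{eq:grad} is at most $1/\lambda_1$.

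Now fix $\uu$. Then $\zeta$ has a density proportional to $\zeta^{2n-1}e^{-q\zeta}$, where $q=\frac12\uu^H\bm S\uu+\frac1n\tr\bm S\le\lambda_1$. Integrating the derivative of $\zeta^{2n}(1-\zeta)e^{-q\zeta}$ over $[0,1]$ gives
\[
2n=(2n+1)\,\E_{\bm S}[\zeta\mid\uu]+q\,\E_{\bm S}[\zeta(1-\zeta)\mid\uu]\le2\lambda_1\,\E_{\bm S}[\zeta\mid\uu].
\]
Thus $\E_{\bm S}[\zeta]/n\ge1/\lambda_1$, which proves \eqref{eq:clip}.

\emph{Step 2: reduction to a scalar CUSUM.} Put
\[
l_k=\log\frac{V(\G(k-1)+\X(k))}{V(\G(k-1))}=\log\E_{\G(k-1)}\,e^{\tr(\bm A\X(k))},\qquad
g_k=\big[\log V(\G(k))-2n-1\big]^+ .
\]
The exponent $\tr(\bm A\X(k))$ is the convex combination, with weights $1-\zeta$ and $\zeta$, of the two exponents in \eqref{eq:cond}. Therefore $\E_{k-1}e^{l_k}\le1$. The first condition in \eqref{eq:cond} implies $\E_{k-1}\tr\X(k)\le0$. Together with the third condition and Jensen's inequality, this gives $\E_{k-1}l_k\ge-d$.

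We have $g_0=0$, and $g_k\le[g_{k-1}+l_k]^+$ by \eqref{eq:clip}. The function $\varphi$ is nonnegative, vanishes at zero and increases on $[0,\infty)$. Hence
\begin{equation}\label{eq:drift}
\E_{k-1}\,\varphi(g_k)\le\E_{k-1}\,\varphi(g_{k-1}+l_k)\le\varphi(g_{k-1})+d .
\end{equation}

\emph{Step 3: the value at the alarm.} Let $\bm S\succeq\bm 0$ have $\lambda_1\ge h$. Since $n\ge2K$, we have $\tr(\bm A\bm S)\ge\lambda_1(w_1-\zeta)$. Put $\epsilon=n/h\le\frac12$. The event $\{w_1\ge1-\epsilon,\ \zeta\le\epsilon\}$ has probability $\epsilon^{K-1+2n}\ge\epsilon^{3n}$. It follows that $\log V(\bm S)\ge h-2n-3n\log(h/n)$, so $g_k\ge h'$ at the alarm. Optional stopping in \eqref{eq:drift} and Fatou's lemma complete the proof.
\end{proof}

\subsection{Known SNR}
Let $\R(k)=\sum_t\y(t)\y(t)^H$, where the sum runs over the $k$-th block of $N$ samples. The blocks serve only to remove the noise power. Their eigenvectors are passed on to the recursion, so $N$ need not grow as the SNR decreases. Put $a=1+\rho/K$ and
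\[
J_1=K\log a-\log(1+\rho)=\int_0^\rho\frac{(K-1)x\,\mathrm dx}{(K+x)(1+x)},\qquad
J_0=\frac{(K-1)\rho^2}{K(1+\rho)}-J_1 .
\]
These are the Kullback--Leibler divergences of $\CN(\bm 0,\bm\Sigma_{\uu})$ from $\CN(\bm 0,\I)$ and vice versa, where
\[
\bm\Sigma_{\uu}=(\I+\rho\uu\uu^H)/a
\]
has trace $K$. The integral shows that $J_1/\rho^2$ decreases in $\rho$ and that
\begin{equation}\label{eq:J}
J_1\ge\frac{(K-1)\rho^2}{2(K+\rho)(1+\rho)} .
\end{equation}
For $\rho\le1$ this gives $J_1\ge\rho^2/12$ and $J_0\le2J_1\le1$. The \emph{blind matrix CUSUM} is updated after each block with
\begin{equation}\label{eq:blindinc}
\X(k)=N\Big(\theta(K+\rho)\frac{\R(k)}{\tr\R(k)}-(\rho-J_1)\I\Big).
\end{equation}

\begin{theorem}\label{thm:blind}
Let $0<\rho\le1$, $KN\ge8$ and $h\ge10K$, and let $h'>0$ be given by \eqref{eq:hprime} with $n=5K$. Counted in samples, the blind matrix CUSUM satisfies
\begin{equation}\label{eq:blind}
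\tfa\ge\frac{\varphi(h')}{J_0},\qquad
\td\le\frac1{J_1}\Big(\Big(1+\frac8{KN}\Big)h+54\Big)+2N .
\end{equation}
The delay bound also holds if the true array SNR exceeds the design value $\rho$.
\end{theorem}

Note that $N=1$ is allowed for $K\ge8$, and $N=4$ for every $K$.

\begin{proof}
The increments do not depend on $\sigma$, so let $\sigma=1$.

\emph{False alarms.} For one block, the log-likelihood ratio of $\CN(\bm 0,\bm\Sigma_{\uu})$ against $\CN(\bm 0,\I)$ is
\[
\ell=NJ_1+a\theta\,\uu^H\R\uu-(a-1)\tr\R .
\]
Under $\Hz$, $\tr\R$ has mean $KN$ and is independent of $\R/\tr\R$. Hence $\uu^H\X\uu=\E[\ell\mid\R/\tr\R]$. This gives the first condition in \eqref{eq:cond} by Jensen's inequality, and the third with $d=NJ_0$. The trace of $\X$ is deterministic, so $\tr\X=-KNJ_0$.

Let $e^{x_1},\dots,e^{x_K}$ be the eigenvalues of $\bm\Sigma_{\uu}$. Then $e^{-x_i}\le a\le\frac32$, and
\[
J_0=\sum_i\varphi(-x_i),\qquad
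\E\,e^{\uu^H\X\uu/2}\le\E\,e^{\ell/2}=\prod_i\cosh(x_i/2)^{-N}.
\]
The functions $\log\cosh(x/2)$ and $\varphi(-x)$ vanish at zero. Their derivatives have the sign of $x$ and the ratio $1/(2+2e^{-x})$. Thus $\log\cosh(x/2)\ge\varphi(-x)/5$ whenever $e^{-x}\le\frac32$. It follows that $\E\,e^{\uu^H\X\uu/2}\le e^{-NJ_0/5}$, which is the second condition with $n=5K$. Theorem~\ref{thm:general} now gives the bound on $\tfa$.

\emph{Delay.} At most $N-1$ post-change samples precede the first block that lies entirely after the change. For such a block let $B=\uu^H\R\uu/\tr\R$. Given $Z$ from \eqref{eq:Z}, $B$ has the Beta distribution with parameters $N+Z$ and $(K-1)N$. In particular, $B$ is stochastically increasing in the true SNR, and
\[
\E[B\mid Z]=\frac1K+\frac{K-1}K\,\frac Z{KN+Z}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:Z} give
\[
\E\frac Z{KN+Z}\ge\frac{(\E Z)^2}{\E[Z(KN+Z)]}\ge\frac{N\rho}{N(K+\rho)+1+\rho}
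\ge\frac\rho{K+\rho}\Big(1-\frac{1+\rho}{N(K+\rho)}\Big).
\]
By \eqref{eq:blindinc} and \eqref{eq:J}, the mean of $\uu^H\X\uu$ therefore satisfies
\[
\mu\ge NJ_1-\frac{(K-1)\rho^2}{K(K+\rho)}\ge NJ_1\Big(1-\frac4{KN}\Big).
\]
Next, $\Var(B\mid Z)\le(N+Z)(K-1)N/(KN)^3$, and $\E[B\mid Z]$ is Lipschitz in $Z$ with constant $(K-1)/(K^2N)$. With \eqref{eq:Z} we obtain $\Var B\le(K-1)(1+\rho)^2/(K^3N)$. The variance of $\uu^H\X\uu$ thus satisfies
\[
v\le Na^2\rho^2\,\frac{K-1}K\le2a^3(1+\rho)NJ_1\le13.5\,NJ_1 .
\]
Since $KN\ge8$, we have $1/\mu\le(1+8/(KN))/(NJ_1)$ and $v/\mu^2\le54/(NJ_1)$. Lemma~\ref{lem:delay} completes the proof.
\end{proof}

\subsection{Unknown SNR}
Suppose that $\rho$ is only known to lie in $[\rho_{\min},1]$, where $0<\rho_{\min}<1$. For $\delta>0$ we run $M=\lceil\log(1/\rho_{\min})/\log(1+\delta)\rceil$ blind recursions with design values $\rho_j=(1+\delta)^{-j}$, $j=1,\dots,M$. They share values of $N$ and $h$ that satisfy the assumptions of Theorem~\ref{thm:blind}, and we stop at the first alarm.

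For false alarms, we add the inequalities \eqref{eq:drift} of the $M$ recursions before applying optional stopping. For the delay, we use the recursion with $\rho_j\le\rho\le(1+\delta)\rho_j$, which has $J_1(\rho_j)\ge J_1(\rho)/(1+\delta)^2$. The result is
\begin{equation}\label{eq:bank}
\tfa\ge\frac{\varphi(h')}{\sum_jJ_0(\rho_j)}\ge\frac{\varphi(h')}M,\qquad
\td\le\frac{(1+\delta)^2}{J_1(\rho)}\Big(\Big(1+\frac8{KN}\Big)h+54\Big)+2N .
\end{equation}

\section{Performance Evaluation}\label{sec:eval}
We now compare these guarantees with the best possible delay. Let $D=D_1$ for known noise power and $D=J_1$ for the blind problem. Throughout this Section we assume
\begin{equation}\label{eq:range}
K\ge2,\qquad 0<\rho\le1,\qquad \gamma\ge20K/\rho^2,
\end{equation}
and we put $b=\log(\gamma D)$. In both problems $\rho^2/12\le D\le1$, so $b\ge1$.

The lower bounds come from two standard arguments, the change of measure of \cite{lai} and a second moment calculation. For fixed blocks, the scale $K/\rho^2$ is known from \cite{onatski}.

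\begin{lemma}\label{lem:lower}
Under \eqref{eq:range}, in both problems,
\[
D\tau^*\ge b-2\log b-3\qquad\text{and}\qquad\tau^*\ge\frac{K-1}{4\rho^2}.
\]
\end{lemma}

\begin{proof}
Let $T$ have $\tfa\ge\gamma$. Fix an admissible noise-only law $\Prob_0$ and an integer $1\le m<\gamma$. There is a $t_c$ with $\Prob_0(T\ge t_c)>0$ and
\begin{equation}\label{eq:window}
\Prob_0(T<t_c+m\mid T\ge t_c)\le m/\gamma .
\end{equation}
Otherwise $\E_0T\le m\sum_{j\ge0}\Prob_0(T>jm)<m\sum_{j\ge0}(1-m/\gamma)^j=\gamma$. We condition on $T\ge t_c$ from now on and put $T'=T-t_c+1$.

For the first bound, let $\Prob_0$ have noise power $1$ in the known case and $a$ in the blind case. Let $\Prob_1$ agree with $\Prob_0$ before $t_c$ and follow $\Ho$ afterwards, with $\sigma=1$ and Gaussian symbols. The divergence per sample is $D$. The laws of the first $t_c-1$ samples under different noise powers have the same null sets. The essential supremum in the definition of $\td$ therefore gives $\E_1T'\le\td$. Wald's identity and the data processing inequality yield
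\[
D\td\ge D\,\E_1\min\{T',m\}\ge\Prob_1(T'\le m)\log\frac\gamma m-\log2\ge\Big(1-\frac\td m\Big)\log\frac\gamma m-\log2 .
\]
Take $m=\lceil b^2/D\rceil\le2b^2/D$. If $m\ge\gamma$ or $\td\ge b/D$, the claim is trivial. Otherwise $\td/m\le1/b$ and $b-\log(2b^2)\le\log(\gamma/m)\le b$, and the claim follows.

For the second bound let $\sigma=1$ and $m=\lfloor(K-1)/(2\rho^2)\rfloor$. As $\td\ge1$, we may assume $m\ge1$. Use Gaussian symbols and a uniformly random channel, and let $L$ be the likelihood ratio of $m$ samples. For independent uniform $\uu,\uu'$, the overlap $\omega=|\uu^H\uu'|^2$ is Beta$(1,K-1)$ distributed. Gaussian integration and Bernoulli's inequality give
\[
\E_0L^2=\E(1-\rho^2\omega)^{-m}\le\E(1-\omega)^{-m\rho^2}=\frac{K-1}{K-1-m\rho^2}\le2 .
\]
By \eqref{eq:window} and the Cauchy--Schwarz inequality, $T'\le m$ has probability at most $\sqrt{2m/\gamma}\le\frac12$ after the change. Hence $\td\ge(m+1)/2$.
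\end{proof}

\begin{theorem}\label{thm:opt}
Assume \eqref{eq:range}, and let $\rho$ be known.
\begin{enumerate}
\item For known noise power, the matrix CUSUM with $h=b+2K\log(1+b/K)+6K+1$ has $\tfa\ge\gamma$ and
\begin{equation}\label{eq:sandwich}
b-2\log b-3\ \le\ D_1\tau^*\ \le\ D_1\td\ \le\ b+2K\log(1+b/K)+6K+6 .
\end{equation}
\item In the blind problem, let $KN\ge8$. The blind matrix CUSUM with
\begin{equation}\label{eq:hblind}
h=b+15K\log(1+b/K)+66K
\end{equation}
has $\tfa\ge\gamma$ and
\[
b-2\log b-3\ \le\ J_1\tau^*\ \le\ J_1\td\ \le\ \Big(1+\frac8{KN}\Big)h+2NJ_1+54 .
\]
\item In both problems $\td/\tau^*$ is bounded by an absolute constant, where $N=\lceil8/K\rceil$ in the blind case.
\item In both problems $\td/\tau^*\to1$ along every sequence of parameters with $b/K\to\infty$, where $N=\max\{4,\lceil\sqrt b\,\rceil\}$ in the blind case.
\end{enumerate}
\end{theorem}

\begin{proof}
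Put $\beta=b/K$. In 1) we have $(h-1)/K\le3\beta+6\le e^2(1+\beta)$. Then \eqref{eq:tail} gives $p_K(h-1)\le e^{-b}/4$. By Theorem~\ref{thm:known} and \eqref{eq:D}, $\tfa\ge e^b/D_1=\gamma$.

In 2) we have $h/(5K)\le13.2\,(1+\beta)$. Since $15\log13.2+25<64$, this gives $h'\ge b+2$. Therefore $\varphi(h')\ge e^{b+2}/2\ge2\gamma J_1\ge\gamma J_0$, and Theorem~\ref{thm:blind} gives $\tfa\ge\gamma$. In both parts the delay bounds are those of Theorems~\ref{thm:known} and~\ref{thm:blind} and Lemma~\ref{lem:lower}.

For 3), the upper bounds on $D\td$ are $O(b+K)$. Lemma~\ref{lem:lower} gives $K\le96D\tau^*$ and $b\le2D\tau^*+8$. For 4), the upper and the lower bounds are all of the form $(1+o(1))\,b$.
\end{proof}

\begin{corollary}\label{cor:bank}
Fix $K$ and $\rho_{\min}$, and let $\gamma\to\infty$. Let $N\to\infty$ and $\delta\to0$, with $N=o(\log\gamma)$ and $\log(1/\delta)=o(\log\gamma)$. Give the bank of Section~\ref{sec:blind} the threshold \eqref{eq:hblind}, with $b$ replaced by $\log(M\gamma)$. Then $\tfa\ge\gamma$ and, uniformly in $\rho\in[\rho_{\min},1]$,
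\[
\td\sim\tau^*\sim\frac{\log\gamma}{K\log(1+\rho/K)-\log(1+\rho)} .
\]
\end{corollary}

\begin{proof}
As before, $h'\ge\log(M\gamma)+2$, so $\varphi(h')\ge M\gamma$. Also $h\sim\log\gamma$. Now combine \eqref{eq:bank} with Lemma~\ref{lem:lower}.
\end{proof}

This bank uses neither the noise power, the channel, the symbol distribution nor the value of the SNR. Its size $M$ may grow arbitrarily slowly.

Finally, we quantify what is lost when each block is reduced to its eigenvalues, as in \cite{arts}. Let $K=2$, $N\ge2$ and $r=(\alpha/(1+\alpha))^2$, so that $J_1=-\log(1-r)$. The law of the block eigenvalues under $\CN(\bm 0,\bm\Sigma_{\uu})$ does not depend on $\uu$. We may thus take $\uu$ uniform, and Jensen's inequality bounds the divergence of this law from the noise-only law by $\log\E_0L^2$. Here
\[
\det\big(\I-(\bm\Sigma_{\uu}-\I)(\bm\Sigma_{\uu'}-\I)\big)=1-2rx+r^2,
\]
where $x=2|\uu^H\uu'|^2-1$ is uniform on $[-1,1]$. The divergence per block is therefore at most
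\[
E_N=\log\frac12\int_{-1}^1\frac{\mathrm dx}{(1-2rx+r^2)^N}
=\log\frac{(1-r)^{2-2N}-(1+r)^{2-2N}}{4r(N-1)} .
\]
Apply the first argument of Lemma~\ref{lem:lower} to the sequence of blocks. For fixed $N$ and $\alpha$, any blind algorithms that see only the block eigenvalues and have $\tfa\ge\gamma$ must satisfy
\[
\liminf_{\gamma\to\infty}\ \td/\tau^*\ge NJ_1/E_N .
\]
As $\alpha\to0$, this factor grows like $3/((2N-1)\alpha^2)$. For the values $N=500$ and $\alpha=-15$~dB used in \cite{arts}, it exceeds $3.2$. With the same blocks, Theorem~\ref{thm:opt} gives $\limsup\td/\tau^*\le1.008$ for the blind matrix CUSUM. This comparison is asymptotic in $\gamma$, and it concerns the worst case over the class \eqref{eq:symbols}, since the lower bound uses Gaussian symbols.

\section{Conclusion \& Future Work}\label{sec:conclusion}
We have shown that the CUSUM recursion keeps its main properties when its state is a Hermitian matrix. First, for known noise power, its eigenvalues under $\Hz$ are dominated by those of a square Wishart matrix, and this bound is sharp at low SNR. This gives explicit guarantees for sample-wise updates, although the eigenvalues are dependent over time. Second, a mixture argument extends the false-alarm analysis to normalized increments and hence to unknown noise power. Third, in the range \eqref{eq:range} and for known SNR, one recursively updated matrix attains the optimal worst-case delay up to a constant factor in every dimension, and to first order when $\log(\gamma\rho^2)/K\to\infty$.

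Several questions remain. We do not claim that the coefficient of the logarithmic term in \eqref{eq:sandwich} is optimal, and we have not determined the exact efficiency when $K$ is comparable to $b$ or larger. The constants of the blind bound are too large for threshold design at moderate $\gamma$, so a sharp counterpart of Theorem~\ref{thm:wishart} for the increments \eqref{eq:blindinc} would be useful. Our lower bounds are worst cases over the symbol distribution, and a receiver that knows the alphabet may do better. All numbers in this paper are evaluations of the proved formulas, and a simulation study remains to be done.

\end{document}
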